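# CONVERGENCE AND OSCILLATION OF HARD PREFERENCE CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard Preference Calibration (HPC) adds a gated pairwise hinge loss to on-policy distillation. Its guarantee concerns stationary points with the pair weights frozen, whereas training recomputes those weights from $K$ fresh student rollouts. We ask whether the student ever becomes stationary, and answer this for the exact natural-gradient dynamics on one prompt. When all trajectories have length $L$, HPC converges for every teacher and every loss weight if and only if $K=2$. For $K\ge3$, the critical loss weight is $\Theta(L/K)$. The failure can be extreme: with a frozen teacher, a noiseless verifier and a unique stationary student, accuracy can swing forever between nearly $0$ and nearly $1$. Normalising the gate and normalising by length can each cause this. A loss that repairs both normalisations converges exponentially for every teacher, rollout count and loss weight.

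## 1 INTRODUCTION

On-policy distillation (OPD) trains a student to match a teacher on the student's own samples (Agarwal et al., 2024). Since teachers sometimes prefer wrong answers, Anonymous (2027) proposes HPC. It forms correct–incorrect pairs from each group of rollouts and applies a hinge loss to pairs that the teacher ranks unreliably. That paper proves that every interior stationary point has lower error than the teacher, provided the teacher violates the target margin on a contributing pair.

The proof fixes the contributing pairs and their weights. During training, the student samples the pairs, and each weight is divided by the total weight in its group. The student therefore changes the objective it is descending. This raises a question that the guarantee leaves open: *does HPC reach a stationary student, and does the answer depend on the number of rollouts?*

One might expect convergence. The verifier's preferences contain no cycles, the correction always favours correct answers, and the OPD term is strictly convex. Our contributions show when this expectation holds.

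- **Convergence.** HPC converges exponentially for every loss weight with two rollouts and equal lengths, and below an explicit weight in general. A balanced variant needs neither restriction (Theorem 1).
- **Oscillation.** A third rollout, or a length ratio arbitrarily close to one, can destroy convergence. For every $K\ge2$, a student initialised at the teacher can learn and forget the same answer infinitely often (Theorems 2 and 3).
- **Critical weight.** For equal lengths, the weight at which convergence first fails is determined up to an absolute constant (Theorem 4).

## 2 RELATED WORK

**Convergence of regularised preference learning.** Calandriello et al. (2024) identify the expected online IPO update with self-play in a regularised two-player game. Perolat et al. (2021) prove exponential decay of a KL Lyapunov function in regularised monotone games, and we use their Lyapunov argument. The new ingredient is a monotonicity estimate for a nonsmooth loss that couples $K$ samples and whose active pairs depend on the student. Our balanced loss follows the spirit of Liu et al. (2025), who remove two normalisations from GRPO because of the biases they introduce.

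**Instability of on-policy training.** Chen et al. (2026) obtain oscillations of iterative IPO from cyclic preferences and aggressive discrete updates. Mroueh (2025) analyses a scalar GRPO recursion that can have several fixed points. Jiang et al. (2026) study gradient conflict and observed collapse in reward–distillation mixtures. Schwab (2026) shows that a length-normalised reward update need not be a gradient. Its natural-gradient version nevertheless never lowers the accuracy of an unrestricted policy with deterministic binary labels.

Closest to our negative results, *Credit Assignment When Rollouts Share a Prefix* (arXiv:2612.50673) constructs an attracting periodic orbit near a Hopf bifurcation for a different update. Limit cycles are also known for regularised learning in general games (Sato & Crutchfield, 2003). Our oscillation theorem is global, covers almost the whole range of accuracy, and uses one prompt with independent rollouts and binary labels. It also comes with a matching convergence theorem.

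## 3 METHOD

### 3.1 Preliminaries

**Setup.** An *instance* is a finite prefix-free set $\mathcal Y$ of trajectories, a partition into correct and incorrect sets $\mathcal P,\mathcal N$, and a positive teacher distribution $t$. Trajectory $y$ has length $L_y\in[L_{\min},L_{\max}]$. A *student* is any positive distribution $p$ on $\mathcal Y$, with accuracy $\mathrm{Acc}(p)=p(\mathcal P)$. The sequence scores are $T_y=\log t_y/L_y$ and $S_y=\log p_y/L_y$.

**The HPC loss.** Fix any thresholds $\rho_T,\rho_S\in(1/2,1)$, and put $m_T=\operatorname{logit}\rho_T$ and $m=\operatorname{logit}\rho_S$. With $\sigma$ the sigmoid, the gate of $(c,n)\in\mathcal P\times\mathcal N$ is
$$w_{cn}=[\rho_T-\sigma(T_c-T_n)]_+.$$
The pair is *gated* if $w_{cn}>0$, that is, if $T_c-T_n<m_T$. For rollouts $Y=(Y_1,\dots,Y_K)$, $K\ge2$, with student log-probabilities $\zeta_i$, the correction of Anonymous (2027) is
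$$
\ell_Y(\zeta)=\sum_{(i,j)}\frac{w_{Y_iY_j}}{\sum_{(i',j')}w_{Y_{i'}Y_{j'}}}\left[m-\frac{\zeta_i}{L_{Y_i}}+\frac{\zeta_j}{L_{Y_j}}\right]_+. \tag{1}
$$
Sums over $(i,j)$ run over $Y_i\in\mathcal P$, $Y_j\in\mathcal N$, and $\ell_Y=0$ if no pair is gated. The training loss is $D_{\rm KL}(p\|t)+\lambda\ell_Y$, with $\lambda>0$.

### 3.2 Balanced Calibration

In (1), a pair's weight depends on the other rollouts, and its two members receive unequal gradients when their lengths differ. The *balanced loss* removes both effects:
$$
\ell^{\rm bal}_Y(\zeta)=\sum_{(i,j)}w_{Y_iY_j}\left[m-(T_{Y_i}-T_{Y_j})-\frac{(\zeta_i-\log t_{Y_i})-(\zeta_j-\log t_{Y_j})}{(L_{Y_i}+L_{Y_j})/2}\right]_+. \tag{2}
$$
Each hinge argument agrees with its counterpart in (1) when the two lengths are equal or when $p=t$. The cost remains $O(K^2)$.

### 3.3 Gradient Dynamics

HPC differentiates the correction with the sampled rollouts held fixed. Choose $\psi(Y)\in-\partial\ell_Y(\log p_{Y_1},\dots,\log p_{Y_K})$ and define
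$$
p_yA_y=\mathbb E_{Y\sim p^{\otimes K}}\sum_i\psi_i(Y)\mathbf 1\{Y_i=y\}. \tag{3}
$$
Let $\mathcal A(p)$ be the set of vectors $A$ obtained this way. The expected descent direction is
$$\sum_y p_y\big(\log(t_y/p_y)+\lambda A_y\big)\nabla\log p_y.$$
Its natural-gradient flow on the simplex is
$$
p_y\propto t_ye^{x_y},\qquad \frac{dx}{d\tau}\in-x+\lambda\mathcal A(p). \tag{4}
$$
A *run* is an absolutely continuous solution of (4). A student is *stationary* if $p\propto te^{\lambda A}$ for some $A\in\mathcal A(p)$. These are the stationarity equations of Anonymous (2027), with pair weights averaged over the student's own rollouts. The same definitions apply to (2).

### 3.4 Theoretical Analysis

**Theorem 1 (Exponential convergence).** *For any instance, take*
$$
\Gamma=\begin{cases}(1+\sqrt2)K/L_{\min}&\text{for HPC with any }K,\\ 1/L_{\min}-1/L_{\max}&\text{for HPC with }K=2,\\ 0&\text{for the balanced loss with any }K.\end{cases}
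$$
*If $\lambda\Gamma<1$, there is exactly one stationary student $p^*$, and every run satisfies*
$$
D_{\rm KL}(p^*\|p(\tau))\le e^{-(1-\lambda\Gamma)\tau}D_{\rm KL}(p^*\|p(0)).
$$
*If some gated pair has $T_c-T_n<m$, then $\mathrm{Acc}(p^*)>\mathrm{Acc}(t)$.*

**Remark.** The condition holds for every $\lambda$ when $K=2$ and lengths are equal. It always holds for the balanced loss, which thus attains a strict improvement over the teacher in the limit of every run.

The remaining results concern the original loss (1). Let $\Omega$ be the open set of students with $S_c-S_n<m$ on every gated pair. We call an instance *unstable* at weight $\lambda$ if:

- it has exactly one stationary student $p^*$;
- $\Omega$ contains the teacher, every run enters $\Omega$, and no run leaves it;
- from Lebesgue-almost every student in $\Omega$, the run fails to converge.

**Theorem 2 (Repeated learning and forgetting).** *For every $K\ge2$ and $\delta\in(0,1/2)$, there are a weight $\lambda$ and an unstable instance on which every run not converging to $p^*$ satisfies*
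$$
\liminf_{\tau\to\infty}\mathrm{Acc}(p(\tau))\le\delta,\qquad \limsup_{\tau\to\infty}\mathrm{Acc}(p(\tau))\ge1-\delta.
$$
*The run started at the teacher is such a run. For $K\ge4$, all lengths are equal. For $K\in\{2,3\}$, they satisfy $L_{\max}/L_{\min}\le1+\delta$.*

**Remark.** With two rollouts, a pair's weight cannot depend on other samples, so length normalisation alone causes the oscillation. With equal lengths, gate normalisation alone causes it. Neither case contradicts the stationary guarantee: $p^*$ does beat the teacher, but training does not approach it.

**Theorem 3 (Three rollouts suffice).** *For $K=3$, some instance with equal lengths is unstable at some weight.*

Let $\Lambda_K$ be the infimum of $\lambda/L$ over all instances with a common length $L$ and all weights at which some run fails to converge.

**Theorem 4 (The critical weight).** *We have $\Lambda_2=\infty$. There is an absolute constant $C$ such that, for every $K\ge3$,*
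$$
\frac{\sqrt2-1}{K}\le\Lambda_K\le\frac CK.
$$

**Remark.** The scaling of the OPD term matters. With sequence-level KL, the defaults $K=8$, $\lambda=1$ of Anonymous (2027) satisfy Theorem 1 once $L_{\min}\ge20$. Averaging the KL over $L$ tokens effectively replaces $\lambda$ by $\lambda L$, which puts the same defaults outside that theorem's range. We do not claim that the reported experiments oscillate.

Proofs are in Appendix A. Appendix A.7 shows that non-convergence also occurs under ordinary gradient flow.

## 4 CASE STUDY

The instance behind Theorem 2 has one correct answer, one fluent mistake, and a diffuse background of wrong answers. Each background string has a low teacher score, so the gate ignores it. In total mass, the teacher favours the mistake over the background, and the background over the correct answer.

Informally, training passes through three phases. While the mistake is common, it supplies gated pairs, and the correct answer grows. Once the mistake is rare, the correction fades and distillation moves mass to the background. Once the correct answer is rare, little opposes the mistake, and it returns.

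These phases produce a rotation. Under the balanced loss, the KL term damps it. Either normalisation can instead enlarge each turn, and for large $\lambda$ the growth continues until accuracy spans almost all of $[0,1]$.

## 5 CONCLUSION

HPC converges unconditionally with two rollouts of equal length, and neither restriction can be dropped. Balancing the loss restores convergence while keeping the teacher's gate and the strict accuracy gain.

These results concern expected updates in continuous time on one prompt. They do not cover sampling noise or neural parameter sharing. The constant $C$ and the weights in Theorems 2 and 3 are not explicit. For $K=3$ with exactly equal lengths, we prove non-convergence but not oscillation over the full accuracy range.

## REPRODUCIBILITY STATEMENT

No claim relies on experiments or numerical computation. Appendix A.1 states the external theorems used.

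## REFERENCES

R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

Anonymous. Hard preference calibration for on-policy distillation. Submission to *ICLR*, 2027.

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

D. Calandriello et al. Human alignment of large language models through online preference optimisation. *ICML*, 2024.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

*Credit Assignment When Rollouts Share a Prefix*. arXiv:2612.50673.

A. F. Filippov. A sufficient condition for the existence of a stable limit cycle for an equation of the second order. *Mat. Sbornik*, 1952.

X. Jiang et al. When sparse reward meets dense distillation: Training dynamics of on-policy distillation. arXiv:2609.34849, 2026.

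J. Kurzweil. On the inversion of Lyapunov's second theorem on stability of motion. *Czechoslovak Math. J.*, 1956.

Z. Liu et al. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783, 2025.

J. E. Marsden and M. McCracken. *The Hopf Bifurcation and Its Applications*. Springer, 1976.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.

Y. Mroueh. Reinforcement learning with verifiable rewards: GRPO's effective loss, dynamics, and success amplification. arXiv:2503.06639, 2025.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021.

Y. Sato and J. P. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. *Physical Review E*, 2003.

L. D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.

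M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## A THEORETICAL DETAILS

### A.1 Setting and Standard Tools

For either loss, $\mathcal A$ is bounded and upper semicontinuous, with nonempty compact convex values. Hence runs exist for all positive times (Aubin & Cellina, 1984), and Kakutani's theorem gives a stationary student. Along a run, $x$ is bounded, so $p$ stays in a compact subset of the open simplex. For HPC, the normalised weights give
$$
|\psi_i|\le1/L_{\min},\qquad \|\psi\|_1\le2/L_{\min},\qquad |A_y|\le K/L_{\min}. \tag{5}
$$

We use four facts about smooth vector fields. Periodic orbits are always nonconstant, and a *source* is an equilibrium whose eigenvalues all have positive real part.

**(T1) Poincaré–Bendixson.** In the plane, a nonempty compact invariant set without equilibria contains a periodic orbit. Every periodic orbit encloses an equilibrium.

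**(T2) Converse Lyapunov theorem** (Kurzweil, 1956). A globally asymptotically stable equilibrium in $\mathbb R^k$ admits a smooth function with compact sublevel sets whose derivative along the field is negative at every other point.

**(T3) Centre-stable manifold theorem** (Shub, 1987). If an equilibrium has an eigenvalue with positive real part, all points whose forward orbits stay sufficiently near it lie in a $C^1$ submanifold of positive codimension.

**(T4) Hopf's theorem** (Marsden & McCracken, 1976). In a smooth one-parameter planar family, suppose an equilibrium's nonreal eigenvalues cross the imaginary axis with nonzero speed. Then every neighbourhood of the crossing parameter contains a parameter with a periodic orbit.

### A.2 Proof of Theorem 1

Write $J(p,p')=\langle p-p',\log p-\log p'\rangle$, the sum of the two KL divergences.

**Lemma 1.** *If $A\in\mathcal A(p)$ and $A'\in\mathcal A(p')$, then $\langle p-p',A-A'\rangle\le\Gamma J(p,p')$.*

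*Proof.* For $\theta\in[0,1]$, let $p^\theta=p'+\theta(p-p')$ and $f=(p-p')/p^\theta$. Under $Y\sim(p^\theta)^{\otimes K}$, the variables $f_i=f(Y_i)$ are independent and centred. Their variance $v(\theta)=\sum_y(p_y-p'_y)^2/p^\theta_y$ satisfies $\int_0^1v=J(p,p')$.

Choose $A^\theta\in\mathcal A(p^\theta)$ with endpoints $A'$ and $A$, and put
$$\varphi(\theta)=\langle p-p',A^\theta\rangle=\mathbb E\sum_i\psi_if_i.$$

**Hinge crossings.** Each loss has the form $\sum_k\omega_k[D_k(\zeta)]_+$, with $\omega_k\ge0$ and $D_k$ affine. Since $d\zeta_i/d\theta=f_i$,
$$
\varphi=-\mathbb E\sum_k\omega_k\xi_k\frac{dD_k}{d\theta},
$$
where $\xi_k=1$ if $D_k>0$, $\xi_k=0$ if $D_k<0$, and $\xi_k\in[0,1]$ otherwise.

Each $D_k$ is analytic in $\theta$ on $[0,1]$. If it vanishes identically, it contributes nothing, and we set $\xi_k=0$. Otherwise it has finitely many zeros. At a zero, $\xi_kD_k'$ has left limit $\min(D_k',0)$ and right limit $\max(D_k',0)$, and its value lies between them. Thus $\varphi$ is piecewise smooth and jumps only downwards, including at the endpoints.

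Between zeros, $\psi(Y)$ is constant in $\theta$. Differentiating
$$\varphi=\sum_Y\sum_i\psi_i(Y)(p-p')_{Y_i}\prod_{j\ne i}p^\theta_{Y_j}$$
gives $\varphi'=\mathbb E\sum_{i\ne j}\psi_if_if_j$. It remains to show $\varphi'\le\Gamma v$.

**HPC with any $K$.** By (5), $\|\psi\|_2\le\sqrt2/L_{\min}$. Also $\mathbb E\sum_if_i^2=\mathbb E(\sum_if_i)^2=Kv$. Cauchy–Schwarz yields
$$
\varphi'=\mathbb E\Big[\Big(\sum_i\psi_if_i\Big)\sum_jf_j\Big]-\mathbb E\sum_i\psi_if_i^2\le\frac{(\sqrt2+1)Kv}{L_{\min}}.
$$

**HPC with $K=2$.** Here $\varphi'=\mathbb E(\psi_1+\psi_2)f_1f_2$. We have $|\psi_1+\psi_2|\le1/L_{\min}-1/L_{\max}$ and $\mathbb E|f_1f_2|\le v$.

**The balanced loss.** The pair $(i,j)$ contributes opposite amounts $\pm h(Y_i,Y_j)$ to $\psi_i$ and $\psi_j$. Its contribution to $\varphi'$ is
$$\mathbb E\Big[h(Y_i,Y_j)(f_i-f_j)\sum_{k\ne i,j}f_k\Big],$$
which vanishes by independence. □

*Proof of Theorem 1.* Let $p^*\propto te^{x^*}$ be stationary, with $x^*=\lambda A^*$. Along a run, at almost every time,
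$$
\frac d{d\tau}D_{\rm KL}(p^*\|p)=\langle p-p^*,\dot x\rangle=-J(p,p^*)+\lambda\langle p-p^*,A-A^*\rangle.
$$
By Lemma 1, this is at most $-(1-\lambda\Gamma)D_{\rm KL}(p^*\|p)$. The rate and uniqueness follow.

The vector $A^*$ is nonnegative on $\mathcal P$ and nonpositive on $\mathcal N$, so accuracy exceeds the teacher's unless $A^*=0$. In that case $p^*=t$. A gated pair with $T_c-T_n<m$ would then give $A_c^*>0$, a contradiction. □

### A.3 Construction of the Instances

Fix a vocabulary size $M>e^{m_T}$, a rational $\nu\ge1$, and $h=\min(m,m_T)/2$. For large $L$ with $L/\nu$ an integer, divide the trajectories into these classes:

- one correct string $c$ of length $L$;
- one incorrect string $n$ of length $L/\nu$, not a prefix of $c$;
- for Theorem 3 only, where $\nu=1$, a class $\mathcal N_2$ of $\lceil e^{hL}\rceil$ further incorrect strings of length $L$;
- an incorrect background $\mathcal B$, consisting of all remaining length-$L$ strings that do not extend $n$.

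The teacher is uniform within each class. Let $\Sigma$ be the set of students with the same property.

**Lemma 2.** *Fix $K$, $\Lambda>0$ and positive teacher class masses, and set $\lambda=\Lambda L$. For all large $L$, the following hold.*

1. *The gated pairs are exactly $(c,y)$ with $y\in\{n\}\cup\mathcal N_2$.*
2. *The set $\Omega$ contains $t$ and is forward invariant. Every run eventually stays in a compact subset of $\Omega$.*
3. *The flow is smooth on $\Omega$. The set $\Sigma\cap\Omega$ is forward invariant, and every run approaches it.*

*Proof.* As $L\to\infty$, the teacher scores tend to $0$ at $c$ and $n$, to $-h$ on $\mathcal N_2$, and to $-\log M$ on $\mathcal B$. This proves (1).

Equation (4) gives
$$
\frac d{d\tau}\log p_y=\log t_y-\log p_y+D_{\rm KL}(p\|t)+\lambda(A_y-\langle p,A\rangle).
$$
For a gated pair, put $\Delta=S_c-S_y$. Since $L_y\le L_c$, the KL term contributes a nonpositive amount to $\dot\Delta$. By (5),
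$$
\dot\Delta\le-\Delta+(T_c-T_y)+4\Lambda K\nu^2/L\le-\Delta+3m/4
$$
for large $L$. Also $T_c-T_y\le3m/4$. This proves (2).

On $\Omega$, every gated hinge is active. Hence $A$ is constant on classes and polynomial in their masses. Within a class, differences $x_y-x_{y'}$ decay as $e^{-\tau}$, proving (3). □

**Class dynamics.** Let $\pi_j$ be the class masses, $\eta=\pi_{\mathcal B}$, and $z_j=\log(\pi_j/\eta)$ for $j\ne\mathcal B$. Given vectors $z^*$ and $k$, choose the teacher with coordinates $z^*+\Lambda k$. Since $A=0$ on $\mathcal B$, the flow on $\Sigma\cap\Omega$, in the rescaled time $\Lambda\tau$, is
$$
z'=U(z)-\varepsilon(z-z^*),\qquad U_j=LA_j+k_j,\qquad \varepsilon=1/\Lambda. \tag{6}
$$
Extend $U$ polynomially to the closed simplex of class masses, and put $U_{\mathcal B}=0$. A *Nash point* is a point where every class of positive mass maximises $U_j$. The next lemma uses the standard limiting argument for logit equilibria (McKelvey & Palfrey, 1995).

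**Lemma 3.** *Suppose the only Nash point of $U$ is the interior point $z^*$, and $DU(z^*)$ is invertible. For small $\varepsilon>0$ and small perturbations of the coefficients of $U$, equation (6) has exactly one equilibrium. It tends to $z^*$ as $\varepsilon$ and the perturbation vanish.*

*Proof.* An equilibrium for the perturbed field $\widetilde U$ satisfies $\pi_j\propto\pi_j^*\exp(\widetilde U_j(\pi)/\varepsilon)$. Any limit of such points gives zero mass to classes that do not maximise $U_j$, so it is a Nash point. All equilibria therefore lie near $z^*$, where the implicit function theorem gives exactly one. □

**Lemma 4.** *In the setting of Lemma 2, suppose (6) has exactly one equilibrium, with an eigenvalue of positive real part. Then the instance is unstable.*

*Proof.* Stationary students exist and lie in $\Sigma\cap\Omega$, so there is exactly one, $p^*$. Every convergent run tends to it. As $\Sigma$ is locally invariant, the unstable eigenvalue also belongs to the full linearisation. Every convergent run from $\Omega$ thus lies, at some integer time, in the null set given by (T3). The flow maps on $\Omega$ are local diffeomorphisms, so the corresponding initial students form a countable union of null sets. □

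### A.4 Proof of Theorem 2

Take $\nu=1$ if $K\ge4$, and a rational $\nu\in(1,1+\delta]$ otherwise. Use three classes, with masses $\alpha=p_c$, $\beta=p_n$ and $\eta$. We choose a small $\gamma\in(0,1)$, then a small $\varepsilon$, and finally a large $L$.

**The planar system.** A group contains both $c$ and $n$ with probability
$$
q=1-(1-\alpha)^K-(1-\beta)^K+(1-\alpha-\beta)^K.
$$
The polynomial $g=q/(\alpha\beta)$ satisfies $2\le g\le K(K-1)$. The lower bound counts only the first two rollouts, and the upper bound is a union bound.

In such a group, the normalised weights sum to one. Hence $\alpha A_c=q/L$ and $\beta A_n=-\nu q/L$. With $a=\gamma/3$, $b=2\gamma/3$ and $k=(-a,b)$, we obtain
$$
U_c=g\beta-a,\qquad U_n=b-\nu g\alpha. \tag{7}
$$

First consider $z'=U(z)$. Use the global coordinates
$$
u=-\log(\nu e^{z_c}+e^{z_n})=\log\frac{\eta}{\nu\alpha+\beta},\qquad d=\log\frac{\nu\alpha}{\beta}.
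$$
The terms involving $g$ cancel in $u'$, leaving
$$
u'=\Phi'(d),\qquad d'=G(u,d)-\gamma, \tag{8}
$$
where
$$
G=g\cdot(\nu\alpha+\beta),\qquad \Phi(d)=a\log(1+e^d)+b\log(1+e^{-d}).
$$
The function $\Phi$ is strictly convex, with minimum at $d^*=\log2$. Since $\Phi(-d)-\Phi(d)=(b-a)d$,
$$
d_-\le d^*\le d_+\ \text{ and }\ \Phi(d_-)=\Phi(d_+)\quad\Longrightarrow\quad d_++d_->0. \tag{9}
$$

**Three properties of $G$.**

*(G1) $G$ is bounded. Uniformly in $d$, $G\to0$ as $u\to+\infty$, and $\liminf G\ge2$ as $u\to-\infty$.*

This follows from the bounds on $g$, together with $\nu\alpha+\beta\le e^{-u}$ and $\eta\le\nu e^u$.

*(G2) For small $\gamma$, the equation $G(u,d^*)=\gamma$ has exactly one root $u^*$, and $G_u(u^*,d^*)<0$.*

On $d=d^*$, the ratio $\alpha/\beta$ is fixed, and $s=\alpha+\beta$ satisfies $ds/du<0$. There $G$ is a polynomial in $s$ that vanishes at $0$ and is at least $2s$. Every root therefore has $s\le\gamma/2$, and $dG/ds>0$ on this range when $\gamma$ is small. A root exists by (G1).

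*(G3) $G_d(u,d^*)>0$, and $G(u,d_+)>G(u,d_-)$ whenever $d_+>|d_-|$.*

For $K\in\{2,3\}$, put $Z=\sigma(d)/\nu+\sigma(-d)+e^u$. Then $Z_d<0$, $\nu\alpha+\beta=1/Z$ and $\eta=e^u/Z$. Since $g=2$ for $K=2$ and $g=3(1+\eta)$ for $K=3$, we have $G_d>0$ everywhere.

For $K\ge4$, we have $s=\sigma(-u)$ and $r:=\alpha/s=\sigma(d)$. Condition on the number $N\sim\mathrm{Bin}(K,s)$ of rollouts in $\{c,n\}$. This gives
$$
G=\frac{\mathbb E\,g_N(r)}s,\qquad g_N(r)=\sum_{i=0}^{N-2}\big(r^i+(1-r)^i\big), \tag{10}
$$
with empty sums zero, because $1-r^N-(1-r)^N=r(1-r)g_N(r)$ for $N\ge1$. Each $g_N$ is symmetric about $1/2$. It is constant for $N\le3$ and has positive derivative on $(1/2,1)$ for $N\ge4$. This proves (G3).

Let $z^*$ correspond to $(u^*,d^*)$. It is the only equilibrium of (8). Its Jacobian has trace $G_d>0$ and determinant $-\Phi''G_u>0$, so it is a source.

**Orbits rotate.** The line $d=d^*$ is crossed upwards where $u<u^*$ and downwards where $u>u^*$. Suppose a forward or backward half-orbit eventually stays on one side of this line. Then $u$ is eventually monotone.

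It cannot diverge. If $u\to+\infty$, the orbit is either above the line going forwards or below it going backwards. In both cases $d'\to-\gamma$ forces a crossing. If $u\to-\infty$, the two sides are exchanged, and $\liminf d'\ge2-\gamma$ forces a crossing.

Thus $u$ converges. Since $u''$ is bounded, $u'\to0$, so $d\to d^*$ and the half-orbit converges to the equilibrium. A nonconstant forward orbit cannot converge to a source. Consequently, the first-return map $R$ on the ray $\{u<u^*,\,d=d^*\}$ is defined everywhere, and it is continuous by transversality.

**Every turn moves outwards.** We compare the two halves of a turn, in the manner of Filippov (1952). Let an orbit cross the line successively at $u_0<u^*$, $u_1>u^*$ and $u_2=R(u_0)$. Its upper and lower arcs are graphs $d_+(u)$ and $d_-(u)$.

Suppose $u_2\ge u_0$. On $[u_2,u_1]$, define the continuous function
$$H(u)=\Phi(d_+(u))-\Phi(d_-(u)).$$
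Then $H(u_2)\ge0$ and $H(u_1)=0$. In the interior, (8) gives
$$H'(u)=G(u,d_+(u))-G(u,d_-(u)).$$
By (9) and continuity, $d_+>|d_-|$ at all interior points near any zero of $H$. By (G3), $H'>0$ at those points.

In particular, $H<0$ just left of $u_1$. There is therefore a largest zero $\bar u<u_1$, and $H<0$ on $(\bar u,u_1)$. But $H'>0$ just right of $\bar u$, a contradiction. Hence $R(u)<u$ for all $u<u^*$.

If a backward orbit crosses the ray infinitely often, its crossing points increase. Their limit is $u^*$, since $R$ has no fixed point. That orbit enters every neighbourhood of the source and so converges to it. Together with the preceding step, this shows that $z^*$ is globally asymptotically stable for $-U$.

**Uniqueness after damping.** There is no Nash point on the boundary:

- If $\beta=0$, then $U_c<0$ forces $\alpha=0$. But then $\eta=1$ and $U_n>0$.
- If $\beta>0$ and $\eta=0$, then $U_c-U_n\ge2-\gamma>0$.
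- If $\eta>0$ and $\alpha=0$, then $U_n>0$.

Interior Nash points are zeros of $U$. By Lemma 3, $z^*$ is the only equilibrium of (6) for small $\varepsilon$.

As $z^*$ is a source for $U$, there are a positive definite quadratic form $Q$ in $z-z^*$ and constants $c_0,q_0>0$ such that
$$
Q'\ge c_0Q\quad\text{on }\{Q\le q_0\} \tag{11}
$$
along (6), uniformly for small $\varepsilon$. Lemma 4 shows that the instance is unstable.

**Every periodic orbit is large.** Choose a closed disc $D$ centred at $z^*$ that contains a point with $\alpha<\delta$ and a point with $\alpha>1-\delta$. Applying (T2) to $-U$ gives a function $W$ with compact sublevel sets and $\nabla W\cdot U>0$ away from $z^*$. For small $\varepsilon$, we still have $W'>0$ along (6) on the compact set
$$\{W\le\max_DW\}\cap\{Q\ge q_0\}.$$

By (11), no periodic orbit meets $\{Q\le q_0\}$. If one met $D$, its minimum of $W$ would be attained in the displayed set, which is impossible. By (T1), every periodic orbit therefore encloses $z^*$ and hence all of $D$.

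Accuracy increases with $z_c$ at fixed $z_n$. Decrease $z_c$ from the first chosen point and increase it from the second. Both rays meet the orbit, so it contains points with $\alpha<\delta$ and with $\alpha>1-\delta$.

**General runs.** By Lemma 2, the class coordinates of any run eventually satisfy (6) with an additive error tending to zero. Thus $Q'\ge c_0Q-o(1)$ on $\{Q\le q_0\}$.

If the run does not converge to $p^*$, then $Q$ exceeds some $q_1\in(0,q_0)$ at arbitrarily late times. At late times it cannot cross $q_1$ downwards. The run's limit set is therefore a compact invariant subset of $\Sigma\cap\Omega$ that omits $p^*$. By (T1), it contains a periodic orbit, which gives both accuracy bounds.

Finally, the teacher lies in $\Sigma\cap\Omega$ and differs from $p^*$. Its run solves (6) exactly and cannot converge to the source. □

### A.5 Proof of Theorem 3

Take $K=3$, $\nu=1$ and all four classes. Denote their masses by $\alpha,\beta_1,\beta_2,\eta$, and put $\beta=\beta_1+\beta_2$. Let $w_1,w_2$ be the gates for $n$ and $\mathcal N_2$. They tend to $\rho_T-1/2$ and $\rho_T-\sigma(h)$, so
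$$\kappa_L:=\frac{3(w_1-w_2)}{w_1+w_2}\longrightarrow\kappa\in(0,3).$$

**The mean update.** Enumerating groups of three, the expected normalised weight on pairs containing $n$ is
$$
3\alpha^2\beta_1+3\alpha\beta_1^2+6\alpha\beta_1\eta+(3+\kappa_L)\alpha\beta_1\beta_2.
$$
For $\mathcal N_2$, exchange the indices and change the sign of $\kappa_L$. Choose
$$k=\left(-\tfrac32,\ \tfrac34+\tfrac\kappa{36},\ \tfrac34-\tfrac\kappa{36}\right).$$
As $L\to\infty$, the coefficients of the field in (6) tend to those of
$$
\begin{aligned}
U_c&=3\beta(1+\eta)-\tfrac32,\\
U_1&=\tfrac34+\tfrac\kappa{36}-3\alpha(1+\eta)-\kappa\alpha\beta_2,\\
U_2&=\tfrac34-\tfrac\kappa{36}-3\alpha(1+\eta)+\kappa\alpha\beta_1.
\end{aligned}
$$
This field vanishes at the point $z^*$ with $\alpha=\beta_1=\beta_2=1/6$ and $\eta=1/2$.

**Uniqueness.** Consider a Nash point. If $\beta=0$, then $U_c<0$ forces $\alpha=0$, after which $U_1>0$ contradicts $\eta=1$. So $r=\beta_1/\beta$ is defined, and the maximal payoff is
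$$
\bar U=rU_1+(1-r)U_2=\bar b(r)-3\alpha(1+\eta),
$$
where
$$\bar b(r)=\tfrac34+\tfrac{\kappa(2r-1)}{36}\in(\tfrac23,\tfrac56).$$
If $\eta=0$, then $U_c-\bar U=3/2-\bar b>0$, which is impossible. Hence $\eta>0$ and $\bar U=0$. This forces $\alpha>0$ and $U_c=0$. The equations $U_c=\bar U=0$ determine all masses as smooth functions of $r$, with
$$
3(1-\eta^2)=\tfrac32+\bar b(r),\qquad \alpha\beta=\frac{\bar b(r)}{6(1+\eta)^2}. \tag{12}
$$

Along this curve, $\alpha\beta$ has positive derivative in $r$ and equals $1/18$ at $r=1/2$. Moreover,
$$U_1-U_2=\kappa(1/18-\alpha\beta).$$
If $r>1/2$, class 1 has positive mass and $U_1<U_2$. If $r<1/2$, class 2 has positive mass and $U_2<U_1$. Thus $z^*$ is the only Nash point.

At $z^*$, the Jacobian of $(U_c,\bar U)$ in $(\alpha,\beta)$, at fixed $r$, has determinant $27/2$. Any vector in the kernel of $DU(z^*)$ is therefore tangent to the curve (12). But $U_1-U_2$ has nonzero derivative along that curve. Hence $DU(z^*)$ is invertible.

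**Instability.** Using $\partial\pi_i/\partial z_j=\pi_i(\mathbf 1\{i=j\}-\pi_j)$, the diagonal entries of $DU$ are
$$
\begin{aligned}
\partial_{z_c}U_c&=-3\alpha\beta(1+2\eta),\\
\partial_{z_1}U_1&=3\alpha\beta_1(1+2\eta)+2\kappa\alpha\beta_1\beta_2,\\
\partial_{z_2}U_2&=3\alpha\beta_2(1+2\eta)-2\kappa\alpha\beta_1\beta_2.
\end{aligned}
$$
They sum to zero. An invertible real $3\times3$ matrix has a nonzero real eigenvalue. If its trace is zero, it must therefore have an eigenvalue with positive real part.

Choose $\varepsilon$ small and then $L$ large. By Lemma 3 and continuity of eigenvalues, (6) has exactly one equilibrium, with an eigenvalue of positive real part. Lemma 4 completes the proof. □

### A.6 Proof of Theorem 4

Theorem 1 gives $\Lambda_2=\infty$ and the lower bound. Theorems 2 and 3 give $\Lambda_K<\infty$ for each $K\ge3$.

These finite bounds can be chosen independently of the thresholds. Equation (7) does not involve them. In Appendix A.5, they enter only through $\kappa$, which can be fixed at $1$ as follows. Choose $h\in(0,m_T)$ with $\rho_T-\sigma(h)=(\rho_T-1/2)/2$. The argument there uses only $h<m$, through the margin estimate of Lemma 2, where $3m/4$ may be replaced by $(h+m)/2$.

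If this $h$ is at least $m$, use instead the following choice of scores. Give $\mathcal N_2$ one string, and replace $c$ by a uniform correct class of $\lceil e^{h'L}\rceil$ strings. Replace $\mathcal N_2$ in turn by a class of that same size, and enlarge the vocabulary so that $\log M>h'+m_T$. The two gated score gaps then tend to $-h'$ and $0$, both below $m$. Choose $h'>0$ with $\sigma(-h')=1-\rho_T$. The gates tend to $2\rho_T-1$ and $\rho_T-1/2$, so again $\kappa=1$. Lemma 2 and the class dynamics are unchanged, with $\alpha$ now the mass of the correct class.

It remains to prove the upper bound for large $K$.

**Rescaling the planar system.** Use three classes with $\nu=1$. Let $z^*$ have $r=\alpha/s=2/3$ and $s=\mu/K$, where $\mu>0$ is fixed below. Set $\gamma=G(u^*,d^*)$, $a=\gamma/3$ and $b=2\gamma/3$. Equations (7), (8) and (10) hold without any smallness assumption on $\gamma$. The point $z^*$ is an equilibrium of (6) for every $\Lambda$, and
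$$
\operatorname{tr}DU(z^*)=G_d,\qquad \det DU(z^*)=-\tfrac29GG_u.
$$

As $K\to\infty$, locally in $C^1$ on $\{\mu>0,\ 0<r<1\}$,
$$
\frac GK\longrightarrow\widehat G(\mu,r)=\frac{(1-e^{-\mu r})(1-e^{-\mu(1-r)})}{\mu r(1-r)}=\frac{\mathbb E\,g_N(r)}\mu,
$$
where now $N\sim\mathrm{Poisson}(\mu)$. Since $\partial_d=r(1-r)\partial_r$ and $\partial_u=-(1-s)\mu\partial_\mu$,
$$
\frac{\operatorname{tr}DU(z^*)}K\to\tfrac29\widehat G_r,\qquad \frac{\det DU(z^*)}{K^2}\to\tfrac29\mu\widehat G\widehat G_\mu.
$$
Only terms with $N\ge4$ depend on $r$, so the first limit is positive and $O(\mu^3)$. The second is $\frac29\mu^2+O(\mu^3)$.

**A periodic run.** Fix $\mu$ small enough that the limiting discriminant is negative. For large $K$, the eigenvalues of $DU(z^*)$ are $K(\chi_K\pm i\omega_K)$, where $\chi_K$ and $\omega_K$ tend to positive absolute constants. In the original time, the eigenvalues of (6) are
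$$-1+\Lambda K(\chi_K\pm i\omega_K).$$
They cross the imaginary axis with nonzero speed at $\Lambda=1/(K\chi_K)$. By (T4), equation (6) has a periodic orbit for some $\Lambda\le2/(K\chi_K)$.

On this compact orbit, $S_c-S_n=(z_c-z_n)/L<m$ for large $L$. It therefore lies in $\Omega$ and is a nonconvergent run of HPC. □

### A.7 Ordinary Gradient Flow

**Proposition 5.** *For every $K\ge3$, there are an equal-length instance and a weight with the following property. Parameterise $\Sigma$ by the two logits $z=(z_c,z_n)$ and follow the expected Euclidean gradient. Then the student fails to converge along every nonconstant solution.*

*Proof.* Use (7) with $\nu=1$, but exchange the constants: $a=2\gamma/3$ and $b=\gamma/3$. The proof of (G2), the boundary check and Lemma 3 still apply. For small $\gamma$, large $\Lambda$ and large $L$, there is one stationary student $z^*$. It has $\beta=2\alpha$, $s\le\gamma/2$ and $\det DU(z^*)>0$.

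Near $z^*$, the flow is
$$\dot z=F(z)\big(\Lambda U-(z-z^*)\big),$$
where $F=\partial(\alpha,\beta)/\partial z$ is symmetric and positive definite. Since $g=K(K-1)-3\binom K3s+O(s^2)$,
$$
\begin{aligned}
\operatorname{tr}(F\,DU)&=\nabla\alpha\cdot\nabla(g\beta)-\nabla\beta\cdot\nabla(g\alpha)\\
&=\alpha\beta(\partial_{z_c}-\partial_{z_n})g\\
&=\alpha\beta\Big[3\tbinom K3(\beta-\alpha)+O(s^2)\Big].
\end{aligned}
$$
This is positive at $z^*$ for small $\gamma$, and $\det(F\,DU)>0$ there. Hence $z^*$ is a source for large $\Lambda$. An interior limit would be stationary, so no nonconstant solution has one.

To exclude boundary limits, write
$$\dot z_j=\pi_j(\Pi_j-\bar\Pi),\qquad \Pi_j=\log(t_j/\pi_j)+\lambda A_j,$$
where $t_j$ is the teacher's class mass and $\bar\Pi=\sum_j\pi_j\Pi_j$ is bounded. If $\pi_j\to0$ for $j\in\{c,n\}$, then $z_j$ is eventually increasing. This rules out boundary limits with $\eta>0$, which require some $z_j\to-\infty$.

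At a limit with $\eta=0$, each logit either tends to $+\infty$ or is eventually increasing, and at least one tends to $+\infty$. Yet $\dot z_c+\dot z_n=-\eta(\Pi_{\mathcal B}-\bar\Pi)$ is eventually negative, a contradiction. □
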